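# Structured and sparse skew-symmetric solutions of the matrix equation $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equation $AXB=C$, with $A$ of size $m\times n$ and $B$ of size $n\times p$, may have many skew-symmetric solutions. We ask how much linear structure, or how much sparsity, determines the solution. Let $m\le p\le n$, $m\le n-2$ and $d=m+p-n$. On every linear space of skew-symmetric matrices, the generic rank of $X\mapsto AXB$ is shown to equal the generic rank of the map that reads a fixed trapezoid of entries of $WXW^{\mathrm T}$. This gives the exact worst-case rank in each dimension and a sharp dimension threshold $s_0$ for uniqueness. For generic $A,B$, the number $s_0$ is also the least number of nonzero entries above the diagonal in a nonzero skew-symmetric solution of $AXB=0$, and no pair $A,B$ does better. For $m=p=\lfloor\alpha n\rfloor$ it has order $n$ if $\alpha<1/2$ and order $n^2$ if $\alpha>1/2$, whereas its analogue without skew-symmetry is at most $m+1$. When $d\ge0$ and $m$ is at least a fixed fraction of $n$, we find the optimal order of sparsity for recovery by $\ell_1$ minimization. In the same range, a finite algorithm for explicit $A,B$ reaches a fixed fraction of $s_0$ in exact arithmetic.

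*MSC:* 15A24; 65F30; 94A12

*Keywords:* Matrix equation; Skew-symmetric solution; Linear structure; Sparse solution; Algebraic shifting

## 1. Introduction

We write $SSR^{n\times n}$ for the space of real skew-symmetric matrices of order $n$, $R(A)$ for the column space of $A$, $\|X\|$ for the Frobenius norm, and $\|X\|_1=\sum_{i,j}|x_{ij}|$. Put $x\wedge y=xy^{\mathrm T}-yx^{\mathrm T}$ and $E_{ij}=e_i\wedge e_j$. A matrix in $SSR^{n\times n}$ is *$s$-sparse* if it has at most $s$ nonzero entries above the diagonal. A property is *generic* if it holds outside a proper algebraic subset.

Throughout, $A\in R^{m\times n}$, $B\in R^{n\times p}$ and
$$1\le m\le p\le n,\qquad d=m+p-n .$$
The assumption $m\le p$ costs nothing, since for skew-symmetric $X$ the equation
$$AXB=C \tag{1}$$
is equivalent to $B^{\mathrm T}XA^{\mathrm T}=-C^{\mathrm T}$. Two problems are studied.

**Problem I.** For a subspace $L\subset SSR^{n\times n}$, let $\rho_{m,p}(L)$ be the largest rank of $X\mapsto AXB$ on $L$ over all $A,B$. How small can it be when $\dim L$ is given? In particular, which dimensions force uniqueness, or existence, of a solution of (1) in $L$?

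**Problem II.** For which $s$ is every $s$-sparse skew-symmetric matrix determined by (1), its zero pattern being unknown, and how can it be computed?

The rank $\rho_{m,p}(L)$ is attained by generic $A,B$, the exceptional set depending on $L$.

Huang, Yin and Guo [8] compute the skew-symmetric solution of (1) of least Frobenius norm, and the one nearest to a given matrix. Linear structures in matrix equations go back to Magnus [14]. For unconstrained $X$, sparsity helps little: Jokar and Mehrmann [10] showed that the least number of dependent columns of $B^{\mathrm T}\otimes A$ is governed by the worse factor, so it is at most $m+1$ when $m<n$. Dasarathy et al. [3] recover sparse matrices from much smaller sketches $AXB$, but they require every row and column to be sparse. Brakensiek et al. [2] study the known zero patterns that Kronecker products can resolve. Linear families are recovered from matrix–vector products in [6], and approximated from such products in [1]. To our knowledge, Problems I and II have not been solved for the two-sided skew-symmetric equation.

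Our tools for Problem I come from algebraic shifting. Kalai determined the exterior shifting of complete bipartite graphs (see [12,16]), and Murai [17] studied its independence of the term order. The trapezoid below is that shifted graph, and Lemma 2.1 is a form of those results, for which we give a direct proof. For $p=n$ and zero patterns, Problem I concerns Kalai's hyperconnectivity matroid [11]. Reducing an extremal problem to subspaces invariant under triangular matrices is also a standard idea; compare [5].

The paper is arranged as follows. Section 2 gives a rank criterion valid for every $L$, the exact worst-case rank, and the sharp thresholds. In Section 3 we show that, for $m\le n-2$, the exact threshold for Problem II is $2s<s_0$, where
$$s_0=\min\left\{\binom{m+2}{2}-\delta,\ g\right\},\qquad
g=\begin{cases}m+p,& d<0,\\[2pt] \tfrac12(d+2)(2n-d-3),& d\ge0,\end{cases} \tag{2}$$
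with $\delta=1$ if $m=p$ and $\delta=0$ otherwise. We then analyse two recovery methods for $d\ge0$. Section 4 contains examples.

## 2. The solution of Problem I

Let $\Omega=\{(i,j):1\le i<j\le n\}$, and write $(k,l)\preceq(i,j)$ if $k\le i$ and $l\le j$. For $G\subset\Omega$, let $L_G$ be the span of the $E_{ij}$ with $(i,j)\in G$, and put $\pi_G(X)=(x_{ij})_{(i,j)\in G}$.

A set $D\subset\Omega$ is *shifted* if it contains everything below each of its elements. Counting the elements in each row identifies the shifted sets of size $s$ with the partitions $\lambda_1>\lambda_2>\cdots$ of $s$ into distinct parts at most $n-1$. If $D$ is shifted, then $X\mapsto WXW^{\mathrm T}$ preserves $L_D$ for upper triangular $W$, and preserves $L_{\Omega\setminus D}$ for lower triangular $W$.

The shifted set that governs (1) is the trapezoid
$$\Delta=\{(i,j)\in\Omega:\ i\le m,\ \ i+j\le m+p+1\}.$$
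It has $mp$ elements if $d\le0$, and $mp-d(d+1)/2$ elements if $d\ge0$.

**Lemma 2.1.** *For generic $A,B$, the matrices $AE_{kl}B$, $(k,l)\in\Delta$, are linearly independent, and each $AE_{ij}B$ is a combination of those among them with $(k,l)\preceq(i,j)$. Consequently $\rho_{m,p}(L_D)=|D\cap\Delta|$ for every shifted $D$.*

**Proof.** By appending generic columns to $A$ and rows to $B$, we may assume that $n\ge m+p$. Let $w_j=(a_j;b_j)\in R^{m+p}$, where $a_j$ and $b_j$ are the $j$th columns of $A$ and $B^{\mathrm T}$. For $u=(a;b)$ and $v=(a';b')$ put
$$\varphi(u,v)=ab'^{\mathrm T}-a'b^{\mathrm T},\qquad \hat u=(0;b).$$
Then $\varphi$ is bilinear and alternating, $AE_{ij}B=\varphi(w_i,w_j)$, and
$$\varphi(u,\hat v)=\varphi(v,\hat u)+\varphi(u,v). \tag{3}$$

We assume that $a_1,\dots,a_m$ are independent and that
$$w_1,\dots,w_{m+p-k},\ \hat w_1,\dots,\hat w_k\quad\text{is a basis of }R^{m+p}\quad(0\le k\le m). \tag{4}$$
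These conditions say that certain determinants do not vanish. They hold when $w_i=(e_i;e_i)$ and $w_{m+p+1-i}=(0;e_i)$ for $i\le m$, and $w_i=(0;e_i)$ for $m<i\le p$. Hence they are generic.

Let $F_j=\mathrm{span}(w_1,\dots,w_j)$. Say that a vector has *level* $j$ if it lies in $cw_j+F_{j-1}$ for some $c\ne0$. If $u,v$ have levels $i<j$, then $\varphi(u,v)$ is a nonzero multiple of $\varphi(w_i,w_j)$ plus *lower terms*, meaning a combination of the $\varphi(w_k,w_l)$ with $(k,l)\prec(i,j)$.

Let $1\le k\le m$. By (4) for $k-1$, there is $u_k\in w_k+F_{k-1}$ with $\hat u_k\in F_{m+p+1-k}$. By (4) for $k$, we have $\hat u_k\notin F_{m+p-k}$. Thus $u_k$ has level $k$ and $\hat u_k$ has level $m+p+1-k$.

We show that $\varphi(w_i,w_j)$ is a sum of lower terms whenever $(i,j)\notin\Delta$.

*Case 1:* $i>m$. There are vectors $u,v$ of levels $i,j$ whose first $m$ components vanish, and then $\varphi(u,v)=0$.

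*Case 2:* $j>m+p$. Then $w_j\in F_{j-1}$, and the claim is immediate.

*Case 3:* $i\le m$, $j\le m+p$ and $i+j\ge m+p+2$. The index $k=m+p+1-j$ satisfies $1\le k<i$. By (3),
$$\varphi(u_i,\hat u_k)=\varphi(u_k,\hat u_i)+\varphi(u_i,u_k).$$
The vectors on the left have levels $i$ and $j$. The pairs of levels on the right are $(k,m+p+1-i)$ and $(k,i)$, both strictly below $(i,j)$.

Induction on $\preceq$ now gives the assertion about combinations. Since the $w_j$ span $R^{m+p}$, the matrices $\varphi(w_i,w_j)$ span $R^{m\times p}$. So the $mp$ matrices indexed by $\Delta$ span this space, and are independent. □

The group $GL_n(R)$ acts on $SSR^{n\times n}$ by congruence, and hence on its exterior powers. For a shifted set $D$, let $e_D$ be the exterior product of the $E_{ij}$, $(i,j)\in D$, in some order. We use the following classical decomposition.

**Lemma 2.2** (See [7, Chapter 4] and [13, Section I.8]). *The representation $\bigwedge^r SSR^{n\times n}$ is a direct sum of pairwise nonisomorphic irreducible representations, whose highest weight vectors are the $e_D$ with $D$ shifted and $|D|=r$. Hence every invariant subspace is generated by the vectors $e_D$ that it contains.*

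**Theorem 2.1.** *For every subspace $L\subset SSR^{n\times n}$,*
$$\rho_{m,p}(L)=\max_{W\in GL_n(R)}\dim\pi_\Delta(WLW^{\mathrm T}).$$

**Proof.** Let $\mathcal T$ be a family of linear maps on $SSR^{n\times n}$ that is closed under composition with congruences. The subspace
$$Z_r(\mathcal T)=\bigcap_{T\in\mathcal T}\ker\textstyle\bigwedge^rT$$
is invariant. All maps in $\mathcal T$ have rank less than $r$ on $L$ if and only if $\bigwedge^rL\subset Z_r(\mathcal T)$.

Let $\mathcal T_1$ consist of the maps $X\mapsto AXB$, and $\mathcal T_2$ of the maps $X\mapsto\pi_\Delta(WXW^{\mathrm T})$. It suffices to prove that $Z_r(\mathcal T_1)=Z_r(\mathcal T_2)$ for every $r$. By Lemma 2.2, we need only compare the vectors $e_D$ that they contain.

By Lemma 2.1, $e_D\in Z_r(\mathcal T_1)$ if and only if $D\not\subset\Delta$. If $D\subset\Delta$, the choice $W=I$ shows that $e_D\notin Z_r(\mathcal T_2)$.

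Now suppose $(i,j)\in D\setminus\Delta$. A generic $W$ factors as $W_1W_2$, with $W_1$ lower and $W_2$ upper triangular. The nonzero matrix $X=W_2^{-1}E_{ij}W_2^{-\mathrm T}$ lies in $L_D$, and
$$WXW^{\mathrm T}=W_1E_{ij}W_1^{\mathrm T}\in L_{\Omega\setminus\Delta}.$$
Thus the map is singular on $L_D$ for generic $W$, and by continuity for all $W$. Hence $e_D\in Z_r(\mathcal T_2)$. □

The trapezoid grows with $m$ and with $m+p$. This gives a comparison that holds for all structures at once.

**Corollary 2.1.** *If $m\le m'\le p'\le n$ and $m+p\le m'+p'$, then $\rho_{m,p}(L)\le\rho_{m',p'}(L)$ for every $L$.*

Thus, for a fixed sum $m+p$, making the two sizes more nearly equal never loses information. This fails without skew-symmetry, as the matrices supported in one row show.

**Theorem 2.2.** *For $0\le s\le\binom n2$,*
$$\min_{\dim L=s}\rho_{m,p}(L)=\min_\lambda\sum_{i=1}^m\min\{\lambda_i,\ m+p+1-2i\},$$
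*where $\lambda$ runs over the partitions of $s$ into distinct parts at most $n-1$, padded with zeros. The minimum is attained by a shifted zero pattern.*

**Proof.** The sum is $|D\cap\Delta|$ for the shifted set $D$ corresponding to $\lambda$. By Lemma 2.1 it equals $\rho_{m,p}(L_D)$.

For the lower bound, let $\mathcal T$ consist of all maps $X\mapsto\pi_D(WXW^{\mathrm T})$ with $D$ shifted and $|D|=s$. The space $Z_s(\mathcal T)$ contains no $e_D$, so it is zero. Hence, for any $L$ of dimension $s$, there are $D$ and $W$ with $\pi_D(WLW^{\mathrm T})=R^D$. The entries in $D\cap\Delta$ are then independent functionals on $WLW^{\mathrm T}$, and Theorem 2.1 gives $\rho_{m,p}(L)\ge|D\cap\Delta|$. □

The two ends of this formula give the thresholds for uniqueness and existence.

**Theorem 2.3.** (a) *Let $m\le n-2$, and define $s_0$ by (2). If $\dim L<s_0$, then for generic $A,B$ equation (1) has at most one solution in $L$. There is a set $D\subset\Omega$ with $|D|=s_0$ such that, for all $A,B$, the equation $AXB=0$ has a nonzero solution in $L_D$.*

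(b) *Let $p\le n-1$, and put*
$$t_0=\begin{cases}2n-m-p-1,& d\ge0,\\[2pt] \min\left\{\binom n2-\binom{m+p-1}2,\ \binom{n-m+1}2-\binom{p-m+1}2\right\},& d<0.\end{cases}$$
*If $L$ has codimension less than $t_0$, then for generic $A,B$ every equation (1) with a skew-symmetric solution has a solution in $L$. This fails for some $L$ of codimension $t_0$.*

**Proof.** (a) By Theorem 2.2, we must find the least size of a shifted set not contained in $\Delta$. The smallest shifted set containing $(i,j)$ has $ij-i(i+1)/2$ elements.

Among the positions with $i>m$, the minimum is $\binom{m+2}2$, attained at $(m+1,m+2)$. In a row $i\le m$, the first position outside $\Delta$ is $(i,m+p+2-i)$. It exists when $i\ge i_0=\max\{1,d+2\}$, and gives the size
$$f(i)=\tfrac12\,i\,(2m+2p+3-3i).$$
The function $f$ is concave, and
$$f(i_0)=g,\qquad f(m)=\binom{m+2}2-1+m(p-m).$$
If $p\le n-2$, then $i_0\le m$, and comparison of these three values gives (2).

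If $p\ge n-1$, no such row exists. In that case $\delta=0$ and $d\in\{m-1,m\}$. Since $n\ge m+2$, we have $g\ge\binom{m+2}2$, so (2) holds again.

(b) The generic rank on the whole space is $|\Delta|$. By Theorem 2.2, we must find the least size of $\Omega\setminus D$ for a shifted $D$ that does not contain $\Delta$. Every element of $\Delta$ lies below some position $(i,m+p+1-i)$ with $\max\{1,d+1\}\le i\le m$. The number of elements of $\Omega$ at or above this position is
$$u(i)=\sum_{l=m+p+1-i}^n(l-i)=\binom{n-i+1}2-\binom{m+p+1-2i}2 .$$
This function is concave, so its minimum is at an endpoint. For $d<0$ this is the stated formula. For $d\ge0$ we have $u(d+1)=2n-m-p-1$, while $u(m)\ge(n-m)+(n-p-1)=u(d+1)$. □

If $m\ge n-1$, then $\Delta=\Omega$, and a generic equation has at most one skew-symmetric solution.

## 3. The solution of Problem II

In this section $m\le n-2$. Let $N$ be the space of skew-symmetric solutions of $AXB=0$. Let $\mathrm{sp}(A,B)$ be the least $s$ for which $N$ contains a nonzero $s$-sparse matrix.

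**Theorem 3.1.** *For all $A,B$ we have $\mathrm{sp}(A,B)\le s_0$, with equality for generic $A,B$. Hence, for generic $A,B$, the map $X\mapsto AXB$ is injective on the $s$-sparse skew-symmetric matrices if and only if $2s<s_0$. For $2s\ge s_0$ it is not injective for any $A,B$.*

**Proof.** The upper bound is the second assertion of Theorem 2.3(a). For equality, apply the first assertion to the finitely many spaces $L_G$ with $|G|<s_0$. Finally, the differences of $s$-sparse matrices are exactly the $2s$-sparse matrices. □

For $m=p=\lfloor\alpha n\rfloor$ and $n\to\infty$, formula (2) gives
$$s_0\sim\begin{cases}2\alpha n,&0<\alpha<1/2,\\ \tfrac12(2\alpha-1)(3-2\alpha)\,n^2,&1/2<\alpha\le3/5,\\ \tfrac12\alpha^2n^2,&3/5\le\alpha<1.\end{cases}$$
For $\alpha>3/5$ and large $n$, the threshold is only one less than it would be if all of $AX$ were known.

We turn to computation when $d\ge0$. The first method is the linear program
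$$\min\{\|Y\|_1:\ Y\in SSR^{n\times n},\ AYB=C\}. \tag{5}$$
Put $h(0)=1$ and $h(k)=1+k/\log(en/k)$ for $1\le k\le n$. For a subspace $K\subset R^n$, let $\gamma(K)$ be the minimum of $\|z\|_1/\|z\|$ over its nonzero vectors, with $\gamma(\{0\})=\sqrt n$. Thus $1\le\gamma(K)\le\sqrt n$. We need two known results; the first is due to Kashin, Garnaev and Gluskin.

**Lemma 3.1** (See [4, Chapters 9 and 10, and Section 11.1]). *There is an absolute constant $c>0$ with the following properties.*

(a) *For $1\le k<n$, a uniformly distributed subspace $K$ of codimension $k$ satisfies $\gamma(K)^2\ge ck/\log(en/k)$ with probability at least $1-2e^{-ck}$.*

(b) *Let $1\le t\le n$. If $\|z\|_1\le30\|z_{S^c}\|_1$ for all $z\in K$ and all index sets $S$ with $|S|\le2t$, then $\operatorname{codim}K\ge ct\log(en/t)$.*

Write $K_1=\ker A$ and $K_2=\ker B^{\mathrm T}$. The first step of the next proof is the Minkowski argument used for tensor products in [9].

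**Lemma 3.2.** *If $K_1\cap K_2=\{0\}$, then every $Z\in N$ satisfies*
$$\|Z\|_1\ge\frac{\gamma(K_1+K_2)\,\gamma(K_1)\,\gamma(K_2)}{3\sqrt n}\,\|Z\| .$$

**Proof.** Let $\nu(Y)$ be the sum of the Euclidean norms of the rows of $Y$. If the columns of $Y$ lie in $K$, Minkowski's inequality gives
$$\gamma(K)\|Y\|\le\Big(\sum_j\|Ye_j\|_1^2\Big)^{1/2}\le\nu(Y).$$
Let $Q$ be the orthogonal projector onto $R(B)$, and put $\gamma_i=\gamma(K_i)$. The columns of $ZQ$ lie in $K_1$, so skew-symmetry gives
$$\|QZ\|=\|ZQ\|\le\nu(ZQ)/\gamma_1\le\nu(Z)/\gamma_1 .$$
The columns of $(I-Q)Z$ lie in $K_2$, so
$$\gamma_2\|(I-Q)Z\|\le\nu(Z)+\nu(QZ)\le\nu(Z)+\sqrt n\,\|QZ\| .$$
Since $\gamma_i\le\sqrt n$, these inequalities yield $\|Z\|\le3\sqrt n\,\nu(Z)/(\gamma_1\gamma_2)$.

If $w\in R(A^{\mathrm T})\cap R(B)$, the equations $AZB=0$ and $B^{\mathrm T}ZA^{\mathrm T}=0$ give $Zw\in K_1\cap K_2=\{0\}$. Hence the rows of $Z$ lie in $(R(A^{\mathrm T})\cap R(B))^\perp=K_1+K_2$. Therefore $\gamma(K_1+K_2)\,\nu(Z)\le\|Z\|_1$. □

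**Lemma 3.3.** *Let $d\ge0$. For all $A,B$ there are a nonzero $Z\in N$ and a set $S$ of at most $c_0h(d)$ indices such that the entries of $Z$ in $S^c\times S^c$ carry at most half of $\|Z\|_1$. Here $c_0$ is an absolute constant.*

**Proof.** If $K_1\cap K_2$ contains a vector $x\ne0$, take $Z=x\wedge e_i\ne0$ and $S=\{i\}$. Otherwise $K=K_1\oplus K_2$ has codimension at most $d$ and dimension at least $2$.

*Step 1.* Every nonzero subspace of codimension at most $k\le n$ contains a vector $z$ with $\|z\|_1=1$ and $\|z_{S^c}\|_1\le1/30$, for some $S$ of size $O(h(k))$.

For $k=0$ take $z=e_1$. For $k\ge1$ put $\ell=\log(en/k)$ and $\tau=Mk/\ell$, where $M\ge e$ is a constant. If $\tau\ge n$, let $S$ contain all indices. Otherwise $t=\lceil\tau\rceil$ satisfies
$$t\log(en/t)\ge\frac{Mk}{\ell}\max\{1,\ \ell-\log M\}\ge\frac{Mk}{2\log M}.$$
For large $M$ this exceeds $k/c$, so the hypothesis of Lemma 3.1(b) fails. This proves the claim.

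*Step 2.* Choose such a vector $z\in K$, and let $f=\operatorname{sign}(z)$. Choose a second one $w\in K\cap f^\perp$, and let $S$ be the union of the two index sets. Since $h(d+1)\le4h(d)$, we have $|S|=O(h(d))$. Put
$$f'=\operatorname{sign}(w)-\big(\operatorname{sign}(w)^{\mathrm T}z\big)f,\qquad \Pi=zf^{\mathrm T}+wf'^{\mathrm T}.$$
Then $\Pi$ is a projector onto $\mathrm{span}(z,w)$. Let $J$ be the diagonal projector onto the coordinates in $S^c$. Since $\|f\|_\infty\le1$ and $\|f'\|_\infty\le2$, the operator norms of $\Pi$ and $J\Pi$ on $\ell_1$ are at most $3$ and $1/10$.

*Step 3.* Write $z=z_1+z_2$ and $w=w_1+w_2$ with $z_i,w_i\in K_i$, and set
$$Z=z_1\wedge w_1-z_2\wedge w_2\in N .$$
As $I-\Pi$ annihilates $z$ and $w$, we have
$$(I-\Pi)Z(I-\Pi)^{\mathrm T}=0. \tag{6}$$
If $Z=0$, then $z_2\wedge w_2=0$, because $K_1\cap K_2=\{0\}$. Some nonzero $x\in\mathrm{span}(z,w)$ then lies in $K_1$. In this case replace $Z$ by $x\wedge y$, where $y\in K_1$ is independent of $x$. This is possible because $\dim K_1\ge2$, and (6) still holds.

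By (6), $Z=\Pi Z+(I-\Pi)Z\Pi^{\mathrm T}$. Hence $\|JZJ\|_1\le\left(\tfrac1{10}+\tfrac4{10}\right)\|Z\|_1$. □

Let $\sigma_s(X)$ be the $\ell_1$ distance from $X$ to the $s$-sparse skew-symmetric matrices.

**Theorem 3.2.** *Let $d\ge0$ and $\theta n\le m\le n-2$, where $\theta>0$. There are constants $c_1,c_2>0$, depending only on $\theta$, for which the following statements hold.*

(a) *Let $A,B$ have independent standard Gaussian entries. With probability at least $1-c_2n^{-c_1}$, for all $X\in SSR^{n\times n}$ and all $s\le c_1nh(d)$, every minimizer $\widehat X$ of (5) with $C=AXB$ satisfies*
$$\|\widehat X-X\|\le\frac{c_2\,\sigma_s(X)}{\sqrt{n\,h(d)}} .$$
*In particular, all $s$-sparse matrices are recovered exactly.*

(b) *For all $A,B$ there is a $\lfloor c_2nh(d)\rfloor$-sparse matrix $X$ that is not the unique minimizer of (5) with $C=AXB$.*

**Proof.** (a) Almost surely $K_1\cap K_2=\{0\}$. The spaces $K_1$, $K_2$ and $K_1+K_2$ are uniformly distributed, with codimensions $m$, $p$ and $d$. By Lemma 3.1(a), $\gamma(K_1)^2$ and $\gamma(K_2)^2$ are at least a constant times $n$, except with exponentially small probability.

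If $h(d)\le2$, then $\gamma(K_1+K_2)^2\ge h(d)/2$ trivially. Otherwise $d>\log(en/d)$, whence $d\ge\frac12\log n$. Lemma 3.1(a) then gives $\gamma(K_1+K_2)^2\ge ch(d)/2$, except with probability $2n^{-c/2}$.

On the remaining event, Lemma 3.2 gives $\|Z\|_1\ge\kappa\|Z\|$ for all $Z\in N$, where $\kappa$ is a positive constant times $\sqrt{nh(d)}$. Let $s\le\kappa^2/32$. For $|G|\le s$, the part $Z_G$ of $Z$ in $L_G$ satisfies
$$\|Z_G\|_1\le\sqrt{2s}\,\|Z\|\le\tfrac14\|Z\|_1 .$$
Take $Z=\widehat X-X$, and choose $G$ with $\|X-X_G\|_1=\sigma_s(X)$. From $\|X+Z\|_1\le\|X\|_1$ we obtain $\|Z\|_1-2\|Z_G\|_1\le2\sigma_s(X)$. Hence $\kappa\|Z\|\le\|Z\|_1\le4\sigma_s(X)$.

(b) Take $Z$ and $S$ from Lemma 3.3. Let $G$ consist of the positions with an index in $S$, so that $|G|\le n|S|$. The matrices $X=Z_G$ and $X-Z$ are distinct solutions of the same equation, and $\|X-Z\|_1\le\|X\|_1$. □

In the range of Theorem 3.2, $s_0$ has order $n(d+1)$. The logarithmic loss of (5) can be avoided in exact arithmetic by special matrices. Fix distinct nonzero real numbers $\xi_1,\dots,\xi_n$, let $v_k=(\xi_1^k,\dots,\xi_n^k)^{\mathrm T}$, and put
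$$A^{\mathrm T}=(v_0,\dots,v_{m-1}),\qquad B=(v_{n-p},\dots,v_{n-1}),\qquad V=(v_{n-p},\dots,v_{m-1}). \tag{7}$$
The $d$ columns of $V$ are common to $A^{\mathrm T}$ and $B$, and $(A^{\mathrm T},B)$ has rank $n$.

A vector with at most $k/2$ nonzero entries is determined by its inner products with $k$ consecutive vectors $v_i$. It is computed in polynomially many operations by Prony's method, that is, by Reed–Solomon decoding [15]. The algorithm below adapts the row–column decoding of product codes.

**Algorithm 3.1.** *Step* 1: Read $AXV$ from the first $d$ columns of $C$, and $B^{\mathrm T}XV$ from the last $d$ columns of $-C^{\mathrm T}$. Solve for $XV$.

*Step* 2: For each $i$, find a row vector $y_i$ with at most $d/2$ nonzero entries and $y_iV=e_i^{\mathrm T}XV$. If there is none, put $y_i=0$. Let $Y$ have rows $y_i$.

*Step* 3: By Prony's method, find $U_1$ and $U_2$, with at most $m/2$ nonzero entries in each column, such that
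$$AU_1=C-AYB,\qquad B^{\mathrm T}U_2=-C^{\mathrm T}-B^{\mathrm T}YA^{\mathrm T}.$$

*Step* 4: Solve $X(B,A^{\mathrm T})=Y(B,A^{\mathrm T})+(U_1,U_2)$ for $X$.

**Theorem 3.3.** *Let $d\ge0$, and let $A,B$ be given by (7). If $X$ is $s$-sparse with $8s\le(d+1)m$, then in exact arithmetic Algorithm 3.1 recovers $X$ from $C=AXB$ in polynomially many operations.*

**Proof.** Step 2 recovers each row of $X$ that has at most $d/2$ nonzero entries. Every other row has at least $(d+1)/2$ of them. So $X-Y$ has at most $4s/(d+1)\le m/2$ nonzero rows. The matrices $U_1=(X-Y)B$ and $U_2=(X-Y)A^{\mathrm T}$ therefore satisfy the requirements of Step 3, and they are the only matrices that do. Step 4 determines $X$ because $(B,A^{\mathrm T})$ has rank $n$. □

Since $s_0/2\le(d+1)n$, the bound $(d+1)m/8$ is within a factor $8/\theta$ of the limit in Theorem 3.1 whenever $m\ge\theta n$. No claim is made about the numerical stability of this algorithm.

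## 4. Examples for the thresholds

All values below follow directly from the formulas above.

**Example 1.** Let $n=100$ and $m=p$. The last row of the table is the upper bound that applies without skew-symmetry.

| $m$ | 49 | 50 | 51 | 55 | 60 | 70 |
|---|---|---|---|---|---|---|
| generic rank | 2401 | 2500 | 2598 | 2970 | 3390 | 4080 |
| $s_0$ | 98 | 197 | 390 | 1122 | 1890 | 2555 |
| $m+1$ | 50 | 51 | 52 | 56 | 61 | 71 |

**Example 2.** Let $n=2m\ge4$ and $p=m$, so that $s_0=2n-3$. For generic $A,B$ we have $R^n=K_1\oplus K_2$. Write $e_1=z_1+z_2$ and $e_2=w_1+w_2$ with $z_i,w_i\in K_i$. Then
$$Z=z_1\wedge w_1-z_2\wedge w_2=e_1\wedge w_1+e_2\wedge z_2$$
is a nonzero element of $N$. It is supported in the first two rows and columns, which contain $2n-3$ positions above the diagonal. By Theorem 3.1, none of these entries vanishes and no sparser nonzero element of $N$ exists.

**Example 3.** Let $n=6$ and $m=p=3$. The rows of $\Delta$ have lengths $5,3,1$. By Theorem 2.2, the worst-case rank on a space of dimension $s$ is $s$ for $s\le8$, is $8$ for $s=9,10$, and is $9$ for $11\le s\le15$. The value $8$ is attained at $s=9$ by $\lambda=(5,4)$, and at $s=10$ by $\lambda=(4,3,2,1)$. This agrees with $s_0=9$ and $t_0=5$.
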